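# Metric two-connected subgraphs with bounded rings: Asymptotically tight hardness of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a cheapest 2-edge connected spanning subgraph in which every edge lies on a cycle of at most $K$ edges, when the costs satisfy the triangle inequality. We prove that, for every fixed $K\ge 6$, no polynomial time algorithm has an approximation ratio smaller than $2-2/(K-3)$, unless NP = RP. For $K\ge4$, doubling and shortcutting a minimum spanning tree gives the ratio $2-2/K$ against the relaxation defined by the cyclomatic inequalities. If NP $\ne$ RP, the best possible ratio is therefore $2-2/K-O(1/K^2)$, and it is exactly 2 when $K\ge 4$ is part of the input. The same lower bound holds for the 2-node connected version, whose best ratio also tends to 2 as $K$ grows. Finally, unless the polynomial hierarchy collapses, no class of valid inequalities with short certificates brings the metric integrality gap below $2-2/(K-3)$.

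## 1. Introduction

A 2-connected network survives any single failure, but the detour around a failed link may pass through the whole network. Requiring every link to lie on a short cycle, or *ring*, keeps the repair local. This paper determines, up to a lower order term, how well the resulting design problem can be approximated for metric costs.

Let $G=(V,E)$ be a complete graph on at least three nodes, let $c$ be a nonnegative cost vector satisfying the triangle inequality, and let $K\ge3$ be an integer. The metric *2-edge connected subgraph with bounded rings problem* (2ECSBR) asks for a minimum cost 2-edge connected subgraph $(V,F)$ in which each edge lies on a cycle of at most $K$ edges. In the *node version*, $(V,F)$ must be 2-node connected. In the *multigraph version*, an edge may be bought several times, and two parallel copies form a cycle.

Bounded rings were introduced by Fortz, Labbé and Maffioli [11]. Fortz and Labbé [9, 10] studied the polyhedron of the node version, introduced the cyclomatic inequalities, and proved that version NP-hard for every fixed $K$. Fortz, Mahjoub, McCormick and Pesneau [12] formulated 2ECSBR in the natural variables and described several classes of facets. Their Branch-and-Cut algorithm left substantial gaps for intermediate values of $K$. To our knowledge, no inapproximability bound was known for the metric problem with fixed $K$.

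Much more is known without the bound on the rings. For metric costs the edge and node versions then have the same optimal value [21], and they admit a $3/2$-approximation [13]. Karlin, Klein and Oveis Gharan [15] lowered this ratio slightly. The problem is APX-hard [4], but the known hardness factors are close to 1. It is natural to ask whether a ratio such as $3/2$ survives when the rings are bounded, and whether further valid inequalities can give a relaxation of comparable quality.

We answer both questions in the negative, under standard complexity assumptions. Let $\rho_K$ be the infimum of the ratios of polynomial time algorithms for metric 2ECSBR with bound $K$. We show that, unless NP = RP,

$$2-\frac{2}{K-3}\ \le\ \rho_K\ \le\ 2-\frac2K\qquad\text{for all } K\ge6. \tag{1.1}$$

The upper bound is elementary (Theorem 1). The lower bound is our main result (Theorem 4), and it applies to all three versions. The two bounds differ by $6/(K(K-3))$. For $K\ge 8$ the lower bound exceeds $3/2$, so bounding the rings makes the problem strictly harder to approximate. Table 1 gives the bounds for the values $K\ge6$ tested in [12].

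**Table 1.** Bounds on $\rho_K$

| $K$ | 6 | 7 | 10 | 13 | 16 |
|---|---|---|---|---|---|
| Lower bound (if NP $\ne$ RP) | 4/3 | 3/2 | 12/7 | 9/5 | 24/13 |
| Upper bound | 5/3 | 12/7 | 9/5 | 24/13 | 15/8 |

The upper bound uses only the cyclomatic inequalities. Unless the polynomial hierarchy collapses, adding any other inequalities with short certificates improves the worst-case metric gap by at most $O(1/K^2)$ (Corollary 2).

The lower bound rests on the following observation. A path of $s=K-3$ unit edges can be closed into a ring by three further edges. If these are shared with many other rings, the $s-1$ interior nodes of the path are served at a cost close to $s$. Otherwise they cost $2(s-1)$. We show that it is hard to tell whether such sharing is possible for almost all paths or for almost none. The difficulty is that in a metric instance every pair of nodes is an edge. A solution can thus shortcut any gadget, and it can group nodes around centres at many scales.

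The closest earlier reductions are those for graph spanners. Amortizing shared edges over many copies of an instance comes from Kortsarz [19] and Elkin and Peleg [8]. Obtaining large girth by randomly sparsifying a label cover instance comes from Dinitz, Kortsarz and Raz [5]. Those reductions restrict the available edges, which is not possible here. We start instead from the 2-to-1 Games Theorem [6, 7, 17, 18]. We combine it with the local sparsity of random graphs, a tool familiar from integrality gap constructions [1].

The paper is organized as follows. Section 2 gives the upper bounds. In Section 3 we prove a hardness result for an auxiliary structure, called a slot system. In Section 4 we turn slot systems into metrics and derive the lower bound and its polyhedral consequence. Section 5 contains concluding remarks.

We end this section with some notation. For an edge set $F$ we write $c(F)=\sum_{f\in F}c_f$, and $\mathrm{mst}$ denotes the cost of a minimum spanning tree. For a partition $V_0,\dots,V_p$ of $V$, the set of edges joining different parts is $\delta(V_0,\dots,V_p)$. A *ring* is a cycle with at most $K$ edges. Paths do not repeat nodes, whereas walks may. The base of the natural logarithm is $\mathrm e$.

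## 2. Cyclomatic relaxation and upper bounds

By [12, Proposition 5], the incidence vector of every solution of 2ECSBR satisfies

$$x(\delta(V_0,\dots,V_p))\ \ge\ \frac{Kp}{K-1}\qquad\text{for every partition }V_0,\dots,V_p\text{ of }V. \tag{2.1}$$

These are the cyclomatic inequalities, without rounding. Let $z_K$ be the minimum of $c^Tx$ over all $x\ge0$ satisfying (2.1). The same system with right hand sides $p$ describes the dominant of the spanning tree polytope [14, 3]. Hence

$$z_K=\frac{K}{K-1}\,\mathrm{mst}. \tag{2.2}$$

**Theorem 1.** *For $K\ge4$ and metric costs, one can find in polynomial time a solution of 2ECSBR of cost at most $2\,\mathrm{mst}=(2-2/K)z_K$.*

*Proof.* Root a minimum spanning tree. While more than three edges remain, consider a deepest leaf. If it has a sibling, remove the edges of these two leaves. Otherwise remove its edge and the edge above its parent. This partitions the tree into subtrees with two or three edges.

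Double each subtree and shortcut it to a cycle on its three or four nodes. Two of these cycles share at most one node, and their union is connected and spanning. The union is therefore feasible, and it costs at most $2\,\mathrm{mst}$. The equality in the statement is (2.2). $\square$

For the node version we use the classical traversal of a tree due to Sekanina [22].

**Theorem 2.** *Let $K\ge4$ and $h=\lfloor\log_2K\rfloor-1$. For metric costs, one can find in polynomial time a solution of the node version of cost at most $(2+1/h)\,\mathrm{mst}$.*

*Proof.* Draw a rooted minimum spanning tree $T$ in the plane and walk around it. Mark the first visit of each node of even depth and the last visit of each node of odd depth.

The marks cut the walk into paths of at most three edges. Indeed, the visit of a leaf is marked. Of two consecutive downward steps, one ends at a mark, and of two consecutive upward steps, one starts at a mark. Three consecutive unmarked visits would thus be the last visit of a node, a visit of its parent, and the first visit of a sibling. But the first or the third of these is marked.

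Draw a new edge alongside each of these paths. The new edges form a Hamiltonian cycle $H$ with $c(H)\le 2c(T)$, and the edges of $T$ are noncrossing chords of $H$. Each inner face is bounded by one edge of $H$ and at most three edges of $T$. The inner faces, joined across the edges of $T$, form a tree $T^*$ of maximum degree at most three.

Root $T^*$ at a leaf and divide its edges into $h$ classes by their depth modulo $h$. Keep $H$ and the chords of the cheapest class. The cost is at most $(2+1/h)c(T)$. Each inner face is now a union of $k\le2^h-1$ old faces, so it has at most $4k-2(k-1)\le2^{h+1}\le K$ edges. After parallel edges are merged, the graph is Hamiltonian and each edge still lies on an inner face. $\square$

## 3. Slot systems

This section isolates the combinatorial part of the reduction.

A *slot system* with $Q$ levels consists of the following data.

- A bipartite multigraph $M$, whose nodes are called *hubs* and whose edges are called *slots*.
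- Disjoint sets $D_1,\dots,D_Q$ of *demands*, all of the same size $m$. The demands of $D_j$ have *level* $j$.
- For each slot and each level $j$, a demand of $D_j$ that *owns* the slot.

The *incidence graph* $I$ has the hubs, slots and demands as nodes. Each slot is adjacent in $I$ to its two hubs and to its $Q$ owners.

Let $X$ be a set of hubs and $A$ a set of slots. A demand is *$(X,A)$-closed* if it owns a slot $\sigma\notin A$ that lies on a path of $M$ with both endnodes in $X$ and with at most $K$ slots outside $A$.

**Proposition 1.** *Let $K,B\ge1$ and $\Delta\ge2$ be integers and let $0<\theta<1$. There is an integer $q$ such that, for all fixed positive integers $Q$ and $g$, a randomized polynomial time algorithm maps each 3SAT formula to a slot system with $Q$ levels that satisfies (a) and, with probability at least $2/3$, also (b) and (c).*

*(a) Each hub has degree between 1 and $\Delta$, each demand owns at most $q$ slots, and $I$ has no cycle of length at most $g$.*

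*(b) If the formula is satisfiable, there are a set $S$ of at most $3m/\Delta$ hubs and a set $S'$ of at most $m$ slots with both ends in $S$ such that, at each level, all but at most $\theta m$ demands own a slot of $S'$.*

*(c) If the formula is not satisfiable, then for all $X$ and all $A$ with $|A|\le Bm$, each level has at most $K|X|+\theta m$ demands that are $(X,A)$-closed.*

Thus a hub serves on the order of $\Delta$ demands of each level in the first case, and essentially at most $K$ in the second. It matters that $q$ does not depend on $Q$ or $g$.

### 3.1. The construction

A *2-to-1 game* has left variables with alphabet $\Sigma$, right variables with alphabet $\Sigma'$, and a multiset of constraints. A constraint $\kappa$ consists of a left variable $u$, a right variable $v$, and a map $\pi_\kappa:\Sigma\to\Sigma'$ under which each label has exactly two preimages. A labeling satisfies $\kappa$ if $\pi_\kappa$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of constraints satisfied by a labeling.

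**Theorem 3** ([6, 7, 17, 18]). *For every $\zeta>0$ there are an integer $q$ and a polynomial time reduction from 3SAT to 2-to-1 games with $|\Sigma|\le q$, which maps satisfiable formulas to games of value at least $1-\zeta$ and all other formulas to games of value at most $\zeta$.*

We fix the constants

$$b=B+K,\qquad \ell=\lceil 10K\Delta b/\theta\rceil,\qquad \gamma=(\mathrm e^5\Delta)^{-\ell},$$

$$C_1=(\mathrm e^2\Delta)^\ell,\qquad C_2=\frac{2b\Delta(\ell+1)}{\gamma},\qquad C_3=\frac{8C_2}{\theta},\qquad \zeta=\frac{\theta}{8C_1C_3^2},$$

and take $q$ from Theorem 3. Now let $Q$ and $g$ be given. We may assume $g\ge2\ell+2$.

Let $N$ be the number of constraints of the game. We may assume that every variable occurs in a constraint and, by repeating all constraints, that $N$ is large. "With high probability" means with probability tending to 1 as $N\to\infty$.

Let $L$ be the bipartite multigraph whose nodes, called *types*, are the pairs $(u,\alpha)$ of a variable and one of its labels. For each constraint $\kappa$ on $u,v$ and each $\alpha\in\Sigma$, it has an edge $(\kappa,\alpha)$ between $(u,\alpha)$ and $(v,\pi_\kappa(\alpha))$. There are at most $2qN$ types. If $u$ occurs in $N_u$ constraints, the degree of $(u,\alpha)$ in $L$ is $N_u$ for a left variable and $2N_u$ for a right variable.

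Put $\nu=\Delta N^g$ and $m=\nu N$, and proceed as follows. All random choices are independent.

1. Create $\nu$ slots for each edge of $L$.
2. For each type $x$, create $h_x=\nu\deg(x)/\Delta$ hubs of type $x$, each with $\Delta$ sockets. Attach the $\nu\deg(x)$ slots of the edges at $x$ to these sockets by a uniformly random bijection.
3. For each level and each constraint $\kappa$, create $\nu$ demands. For each $\alpha\in\Sigma$, give the $\nu$ slots of $(\kappa,\alpha)$ to these demands by a uniformly random bijection.
4. Delete every slot that lies on a cycle of $I$ of length at most $g$. Then delete the isolated hubs.

Property (a) is immediate. We write $M_0$ for the multigraph of hubs and slots before step 4.

A uniformly random bijection on $n$ elements takes $k$ prescribed values with probability at most $(n-k)!/n!\le(\mathrm e/n)^k$. This gives the following estimate.

*Remark 1.* Prescribe a set of incidences between slots and hubs or owners. The probability that all of them hold after step 3 is at most a product with one factor per incidence. The factor is $\mathrm e/h_x$ for a hub of type $x$, and $\mathrm e/\nu$ for an owner.

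Each of these factors is at most $\mathrm e\Delta/\nu$, and $I$ has $O(\nu N)$ nodes. The expected number of cycles of length at most $g$ in $I$ is therefore $O(N^g)=o(m)$. So with high probability step 4 deletes at most $\theta m/2$ slots.

### 3.2. Two properties of the random system

The first lemma says that a subgraph using a small fraction of the hubs of each type is nearly a forest.

**Lemma 1.** *With high probability, every subgraph $J$ of $M_0$ with minimum degree at least two, with at most $bm$ slots, and with at most $\gamma h_x$ hubs of each type $x$ satisfies $|E(J)|-|V(J)|\le bm/\ell$.*

*Proof.* Fix, for each type $x$, the number $n_x$ of hubs of $J$ of that type and the sum $k_x\ge2n_x$ of their degrees in $J$. Put $p_x=n_x/h_x\le\gamma$. Products below run over the types with $n_x>0$.

The hubs can be chosen in at most $\prod_x(\mathrm e/p_x)^{n_x}$ ways. The number of ways to choose the slots is at most the product of $\binom{\Delta h_x}{k_x}$ over the left types, and also at most the same product over the right types. Taking the geometric mean and using $k_x\ge n_x$, this number is at most $\prod_x(\mathrm e\Delta/p_x)^{k_x/2}$. By Remark 1, the chosen slots have all their ends among the chosen hubs with probability at most $\prod_x(\mathrm ep_x)^{k_x}$.

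Since $k_x/2\ge n_x$, the expected number of such subgraphs is at most

$$\prod_x \mathrm e^{\,n_x+3k_x/2}\,\Delta^{k_x/2}\,p_x^{\,k_x/2-n_x}\ \le\ (\mathrm e^4\Delta)^{|E(J)|}\,\gamma^{|E(J)|-|V(J)|}.$$

If $|E(J)|-|V(J)|>bm/\ell$, this is at most $\mathrm e^{-bm}$. The numbers $n_x,k_x$ can be chosen in at most $(bm+1)^{4qN}=\mathrm e^{o(m)}$ ways, and the lemma follows. $\square$

For a set $Y$ of types, a *$Y$-path* is a path of $M_0$ with at most $\ell+1$ slots whose two endnodes have types in $Y$.

**Lemma 2.** *Suppose the game has value at most $\zeta$. With high probability, for every set $Y$ of types with $\sum_{x\in Y}h_x\le2bm/\gamma$, at most $\theta m/2$ demands of each level own a slot lying on a $Y$-path.*

*Proof.* Fix $Y$ and a level, and let $Z$ be the number of demands in question. Let $\varphi(x)$ be the expected number of times $i\in\{0,\dots,\ell\}$ at which the simple random walk on $L$ started at $x$ is in $Y$. The degrees form a stationary measure of this walk, so

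$$\sum_x\deg(x)\varphi(x)=(\ell+1)\sum_{x\in Y}\deg(x)\le C_2N. \tag{3.1}$$

Consider a slot $\sigma$ of an edge $xy$ of $L$. A $Y$-path through $\sigma$ projects to a walk from $x$ to $Y$ and a walk from $y$ to $Y$, with at most $\ell$ steps in total. Fix these two walks. For each step, taken from a type $w$, there are $h_w$ choices for the hub and at most $\nu$ choices for the next slot, and two incidences with that hub are required. By Remark 1, the step contributes a factor of at most

$$h_w\,\nu\,(\mathrm e/h_w)^2=\mathrm e^2\Delta/\deg(w)$$

to the expected number of paths. Summing over the walks shows that $\sigma$ lies on a $Y$-path with probability at most $C_1\varphi(x)\varphi(y)$.

The owners are independent of $M_0$. Hence a demand of a constraint $\kappa$ on $u,v$ is counted in $Z$ with probability at most $C_1\omega_\kappa$, where

$$\omega_\kappa=\sum_{\alpha\in\Sigma}\varphi(u,\alpha)\,\varphi(v,\pi_\kappa(\alpha)).$$

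Call a variable $u$ *light* if $\sum_\alpha\varphi(u,\alpha)\le C_3$, and call a constraint light if both its variables are. By (3.1), at most $C_2N/C_3=\theta N/8$ constraints are not light. We can label the variables independently so that each light variable $u$ gets each label $\alpha$ with probability at least $\varphi(u,\alpha)/C_3$. A light constraint is then satisfied with probability at least $\omega_\kappa/C_3^2$. So the sum of $\omega_\kappa$ over the light constraints is at most $C_3^2\zeta N$, and

$$\mathbb E[Z]\le\nu\left(\theta N/8+C_1C_3^2\zeta N\right)=\theta m/4.$$

Exchanging two values of one of the random bijections changes $Z$ by at most a constant depending on $\Delta$ and $\ell$. Indeed, an exchange of owners affects two demands. An exchange of sockets affects only slots within distance $\ell$ of the two moved slots, before or after the exchange. The bijections have $O(m)$ values in total. Exposing these one at a time and applying Azuma's inequality (see [20]) gives $\Pr[Z>\theta m/2]\le\mathrm e^{-\Omega(m)}$. There are at most $Q\,2^{2qN}=\mathrm e^{o(m)}$ choices of the level and of $Y$. $\square$

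### 3.3. Proof of Proposition 1

Suppose a labeling satisfies at least $(1-\zeta)N$ constraints. Let $S$ consist of the remaining hubs whose type agrees with the labeling, and let $S'$ consist of the remaining slots between them. Then $|S|\le\nu(N+2N)/\Delta=3m/\Delta$ and $|S'|\le m$. Before step 4, each demand of a satisfied constraint owns one slot between such hubs. Since $\zeta\le\theta/2$, and at most $\theta m/2$ slots are deleted with high probability, (b) follows.

Now suppose the value is at most $\zeta$ and the conclusions of Lemmas 1 and 2 hold. Fix $X$, $A$ with $|A|\le Bm$, and a level. For each $(X,A)$-closed demand $d$ of this level, choose a slot $\sigma_d$ and a path $P_d$ as in the definition. The slots $\sigma_d$ are distinct. The union $J$ of the paths $P_d$ has at most $Bm+Km=bm$ slots, and hence at most $2bm$ hubs.

Let $Y$ be the set of types $x$ of which $J$ has more than $\gamma h_x$ hubs. Then $\sum_{x\in Y}h_x\le2bm/\gamma$. Call a hub *heavy* if its type is in $Y$, and let $J'$ be $J$ without its heavy hubs.

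We claim that deleting a set $U$ of at most $5bm/\ell$ hubs breaks $J'$ into trees with at most $\ell$ nodes each. We delete in three rounds.

1. Lemma 1 applies to the 2-core of $J'$, that is, its largest subgraph of minimum degree at least two. So at most $2bm/\ell$ hubs have degree three or more in the 2-core. Delete them.
2. The remaining cycles are components of the 2-core, so they are disjoint. By (a), each has more than $\ell+1$ slots. Delete one hub from each, at most $bm/\ell$ in all.
3. Root the resulting forest, and repeatedly delete a deepest node whose subtree has more than $\ell$ nodes. This deletes at most $2bm/\ell$ hubs.

This proves the claim.

In $J$, replace each hub that is heavy or in $U$ by separate leaves, one for each incident slot. The result is a forest $\hat J$ with the same slots as $J$. Each path of $\hat J$ has at most $\ell+1$ slots, so by (a) it is also a path of $M$. Root each tree of $\hat J$ at a heavy leaf if it has one, and arbitrarily otherwise.

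If there is a heavy leaf below $\sigma_d$, then $\sigma_d$ lies on a $Y$-path from that leaf to the root. By Lemma 2, this happens for at most $\theta m/2$ demands.

For any other demand $d$, follow $P_d$ downward from $\sigma_d$ until it ends or reaches one of the new leaves. It stops at a node $y$ that is a hub of $X$ or a leaf coming from $U$. There are at most $|X|+\Delta|U|$ such nodes. Moreover, $\sigma_d$ is one of the first $K$ slots outside $A$ on the path from $y$ to the root. So each $y$ is reached by at most $K$ demands.

Altogether the number of $(X,A)$-closed demands of the level is at most

$$\theta m/2+K|X|+5K\Delta bm/\ell\ \le\ K|X|+\theta m.$$

This proves (c). $\square$

## 4. Hardness of approximation

We can now state the main result.

**Theorem 4.** *Let $K\ge6$ and $\rho<2-2/(K-3)$ be fixed. Unless NP = RP, no polynomial time algorithm approximates the optimal value of metric 2ECSBR within a factor $\rho$. The same holds for the node version and for the multigraph version.*

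The optimal value of 2ECSBR lies between those of the multigraph version and the node version. We shall therefore construct solutions of the node version, and prove lower bounds for the multigraph version.

### 4.1. The metric

Let $s=K-3$, and let $0<\varepsilon<1/4$ with $1/\varepsilon$ an integer. Put

$$R=2K^2/\varepsilon,\qquad\Delta=R/\varepsilon,\qquad B=2/\varepsilon,\qquad\theta=\varepsilon/R.$$

Take $q$ from Proposition 1, and put $Q=qR/\varepsilon$ and $\eta=\varepsilon/q$. Let

$$\beta(r)=\max\{q+1,\Delta+1,Q\}^{\lceil r/\eta\rceil+1}.$$

Starting from $r_0=0$, define

$$a_i=4sK\beta(r_{i-1})/\varepsilon,\qquad r_i=r_{i-1}+a_i\qquad(i=1,\dots,K),$$

and let $g=\lceil2r_K/\eta\rceil$. All these numbers depend only on $K$ and $\varepsilon$.

Apply Proposition 1 to a formula, and let $\mu=mQ$ be the total number of demands. We build a graph $\Gamma$ with edge lengths as follows.

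- Each demand $d$ gives a *chain*, which is a path $z_0^d,\dots,z_s^d$ of $s$ edges of length 1.
- Each hub $t$ gives a node $t$ and $Q$ *ports* $t^1,\dots,t^Q$. Each port is joined to $t$ by a *spoke* of length $R$.
- Let $\sigma$ be a slot with left hub $t$ and right hub $w$, and let $d$ be its owner at level $j$. We add the edges $t^jz_0^d$ and $z_s^dw^j$, of length $\eta$. They are the *$j$-links* of $\sigma$.

By (a), at most $\beta(r)$ nodes lie within distance $r$ of any node of $\Gamma$.

Each component of $\Gamma$ contains a chain. We regard each component as a separate metric instance, namely the complete graph on its nodes with shortest path distances as costs. A *solution* is a choice of one feasible subgraph for each of these instances, and its cost is the total cost.

### 4.2. Satisfiable formulas

**Lemma 3.** *If sets $S$ and $S'$ as in (b) exist, the node version has a solution of cost at most $(s+35\varepsilon)\mu$.*

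*Proof.* Call a demand, and its chain, *served* if it owns a slot of $S'$. The *core* consists of all nodes except the interior nodes of the served chains.

We first connect the core cheaply. Take all links, one spoke at each hub, and all chains that are not served. There are at most $qm$ slots and at most $2qm$ hubs, so these edges have total length at most

$$2qmQ\eta+2qmR+\theta\mu s\le5\varepsilon\mu.$$

They divide the core into connected pieces, each of which contains the end of a chain. Each piece therefore contains a port of a hub of $S$ or a chain that is not served. So there are at most $Q|S|+\theta\mu\le4\varepsilon\mu/R$ pieces.

Within a component of $\Gamma$, the pieces can be joined into a tree by spokes and by edges $z_0^dz_s^d$, each of cost at most $R$. Hence the minimum spanning trees of the cores of the components have total cost at most $9\varepsilon\mu$. The core of each component has at least three nodes. By Theorem 2, these cores have 2-node connected spanning subgraphs with bounded rings, of total cost at most $27\varepsilon\mu$.

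For each served demand $d$, of level $j$, choose a slot of $S'$ that it owns, with left hub $t$ and right hub $w$. Add the cycle

$$t,\ t^j,\ z_1^d,\ \dots,\ z_{s-1}^d,\ w^j,\ w,\ t, \tag{4.1}$$

which has $s+3=K$ edges. Every node outside the core now lies on a path attached to two distinct core nodes. So each component is 2-node connected, and every edge lies on a ring.

The paths from $t^j$ to $w^j$ cost at most $(s+2\eta)\mu\le(s+2\varepsilon)\mu$ in total. The spokes at $S$ cost at most $Q|S|R\le3\varepsilon\mu$. There are at most $m$ edges $tw$, each of cost at most $2R+s+2\eta\le3R$, and $3Rm\le3\varepsilon\mu$. Adding up gives the result. $\square$

### 4.3. Unsatisfiable formulas

We first describe the short closed walks of $\Gamma$.

**Lemma 4.** *Let $W$ be a closed walk in $\Gamma$ of length at most $r_K$. Suppose it traverses some edge of the chain of a demand $d$ of level $j$ an odd number of times. Then $M$ has a path $P$, containing a slot owned by $d$, with the following properties.*

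1. *$W$ traverses both $j$-links of every slot of $P$, and the spoke $tt^j$ for both endnodes $t$ of $P$.*
2. *There are pairwise disjoint sets $N_\sigma$ of nodes of $W$, one for each slot $\sigma$ of $P$, such that the edges of $W$ leaving $N_\sigma$ are exactly the two $j$-links of $\sigma$.*

*Proof.* Map the nodes of each chain to its demand, and map each hub and its ports to that hub. Map a $j$-link of $\sigma$ to the two-edge path of $I$ that goes from the owner of $\sigma$ at level $j$, through $\sigma$, to the corresponding hub. Every other edge of $\Gamma$ has both ends mapped to the same node. The image $I_W$ of $W$ is connected and has at most $2r_K/\eta\le g$ edges. By (a), it is a tree.

Let $\sigma$ be a slot of which $W$ traverses a $j$-link, and let $d'$ be its owner at level $j$. Deleting the edge $\sigma d'$ splits $I_W$ in two. Let $N_\sigma$ be the set of nodes of $W$ mapped to the part containing $d'$. The $j$-links of $\sigma$ are the only edges of $\Gamma$ whose image uses $\sigma d'$. So an edge of $W$ leaves $N_\sigma$ exactly when it is one of these links. Since $W$ is closed, the numbers of times it traverses the two links have the same parity.

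Let $\Omega$ be the set of slots for which this parity is odd. It is a forest in $M$, because a cycle of $\Omega$ would give a cycle of $I_W$.

At every node of $\Gamma$, the total number of traversals of the incident edges is even. Hence all edges of the chain of $d$ are traversed an odd number of times, and so is some link at $z_0^d$. Thus $d$ owns a slot of $\Omega$. Extend this slot to a path $P$ between two leaves of $\Omega$. At a leaf $t$, the parity condition for the port $t^j$ shows that $W$ traverses $tt^j$. This proves property 1.

The hubs and slots of $P$ form a path of the tree $I_W$. The sets $N_\sigma$ are mapped to subtrees that hang from this path at distinct nodes $\sigma$. They are therefore disjoint, which proves property 2. $\square$

*Remark 2.* Each chain is the only shortest path between its ends. Indeed, another path of length at most $s$ would form with the chain a closed walk of length at most $2s\le r_K$. By Lemma 4 this walk would contain a spoke, but $R>2s$.

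Now fix a solution $F$ of the multigraph version. For each edge of $F$, fix a shortest path of $\Gamma$ between its ends, called its *route*. Then $c(F)$ is the total length of the routes. The *load* of an edge of $\Gamma$ is the number of routes that use it. A chain is *cheap* if the loads of its edges add up to less than $2(s-1)$.

**Lemma 5.** *No route contains the whole of a cheap chain. Moreover, a cheap chain has an edge of load 1, and the route using this edge ends at an interior node of the chain.*

*Proof.* Let $l_i$ be the number of routes that use the $i$-th edge of the chain and have an end at an interior node of the chain. For $i<k$, at least two edges of $F$ leave the set of nodes between the $i$-th and the $k$-th edge. Hence $l_i+l_k\ge2$.

If some $l_i$ were zero, the total load would be at least $2(s-1)$. So $l_i\ge1$ for all $i$. A route containing the whole chain is not counted in any $l_i$, and it would raise the total load to at least $2s$. Finally, since the total load is less than $2s$, some edge has load exactly 1. $\square$

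A ring has few edges, but these may be long. The next lemma shows that long rings miss most chains.

**Lemma 6.** *If $c(F)\le2s\mu$, then at most $\varepsilon\mu$ nodes lie on a ring of $F$ of cost greater than $r_K$.*

*Proof.* Call a node *exceptional* if, for some $i\le K$, it is within distance $r_{i-1}$ of an end of an edge of $F$ of cost greater than $a_i$. There are at most $2s\mu/a_i$ such edges. So the number of exceptional nodes is at most

$$\sum_{i=1}^K\frac{4s\mu}{a_i}\,\beta(r_{i-1})=\varepsilon\mu.$$

Follow a ring from a node that is not exceptional. If its first $i-1$ edges have total cost at most $r_{i-1}$, then its $i$-th edge costs at most $a_i$. By induction, the ring costs at most $r_K$. $\square$

**Lemma 7.** *If the conclusion of (c) holds, then $c(F)\ge2(s-1)(1-4\varepsilon)\mu$.*

*Proof.* We may assume $c(F)\le2s\mu$. It suffices to show that at most $4\varepsilon\mu$ chains are cheap.

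Let $X_j$ be the set of hubs $t$ such that some route uses the spoke $tt^j$. Let $A_j$ be the set of slots $\sigma$ such that some route contains, consecutively, one $j$-link of $\sigma$, the chain of the owner of $\sigma$ at level $j$, and the other $j$-link of $\sigma$. One passage of a route through a chain accounts for at most one pair $(\sigma,j)$. Therefore

$$\sum_j|X_j|\le\frac{c(F)}{R}\le\frac{2s\mu}{R},\qquad \sum_j|A_j|\le\frac{c(F)}{s}\le2\mu. \tag{4.2}$$

Let $d$ be a demand of level $j$ whose chain is cheap and meets no ring of $F$ of cost greater than $r_K$. We claim that $d$ is $(X_j,A_j)$-closed.

Let $f\in F$ be the edge whose route uses the edge of load 1 given by Lemma 5, and let $C$ be a ring of $F$ containing $f$. Since $f$ has an end in the chain, $C$ costs at most $r_K$. The routes of the edges of $C$ form a closed walk $W$, which traverses the edge of load 1 exactly once. Take $P$ and the sets $N_\sigma$ from Lemma 4. Both endnodes of $P$ are in $X_j$.

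The sets $N_\sigma$ are disjoint and $C$ has at most $K$ nodes. So for all but at most $K$ slots $\sigma$ of $P$, the set $N_\sigma$ contains no node of $C$. For such a slot, consider a route in $W$ that uses a $j$-link of $\sigma$. It is a path with both ends outside $N_\sigma$, so it enters $N_\sigma$ by one $j$-link and leaves by the other. In between it is a shortest path joining the ends of the chain of the owner of $\sigma$. By Remark 2 it follows that chain, and thus $\sigma\in A_j$.

Hence $P$ has at most $K$ slots outside $A_j$. It contains a slot owned by $d$, and this slot is not in $A_j$ by Lemma 5. This proves the claim.

We now count the cheap chains. By Lemma 6, at most $\varepsilon\mu$ chains meet a ring of cost greater than $r_K$. By (4.2), at most $2Q/B=\varepsilon Q$ levels have $|A_j|>Bm$, and these levels contain at most $\varepsilon\mu$ chains. By the claim, (c) and (4.2), the number of other cheap chains is at most

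$$\sum_j\left(K|X_j|+\theta m\right)\le\frac{2sK}{R}\mu+\theta\mu\le2\varepsilon\mu.$$

The total is at most $4\varepsilon\mu$. $\square$

### 4.4. Proof of Theorem 4 and consequences

*Proof of Theorem 4.* We have $2(s-1)/s=2-2/(K-3)>\rho$. So we can choose $\varepsilon$ such that

$$\rho\,(s+35\varepsilon)<2(s-1)(1-4\varepsilon). \tag{4.3}$$

Given a formula, build $\Gamma$. Run a $\rho$-approximation algorithm for any of the three versions on each component, and add the values. By Proposition 1 and Lemmas 3 and 7, with probability at least $2/3$ the sum is at most $\rho(s+35\varepsilon)\mu$ if and only if the formula is satisfiable. Hence NP $\subseteq$ BPP, which implies NP = RP. $\square$

Theorems 1, 2 and 4 together give the following.

**Corollary 1.** *Assume NP $\ne$ RP. Then (1.1) holds, and the best approximation ratio for metric 2ECSBR is exactly 2 when $K\ge4$ is part of the input. The best ratio for the metric node version with bound $K$ tends to 2 as $K\to\infty$.*

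The last result follows an argument of Karp and Papadimitriou [16]. Call a class of valid inequalities *certifiable* if its members have encoding length polynomial in $|V|$ and membership in the class is in NP. No efficient separation algorithm is required. The trivial, cut, cycle, subset, cyclomatic and cycle partition inequalities of [12] together form such a class. One may add the metric inequalities with potentials of polynomial size.

**Corollary 2.** *Let $K\ge6$. Consider a linear relaxation of 2ECSBR, or of its node version, given by $0\le x\le1$ and a certifiable class of valid inequalities. Unless the polynomial hierarchy collapses, its integrality gap over metric instances is at least $2-2/(K-3)$.*

*Proof.* Suppose the gap is at most $\rho<2-2/(K-3)$, and choose $\varepsilon$ as in (4.3). Given a formula, let $z$ be the sum of the values of the relaxation over the components of $\Gamma$. By Lemmas 3 and 7, with probability at least $2/3$ we have $z>(s+35\varepsilon)\mu$ if and only if the formula is not satisfiable.

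This inequality has a certificate of polynomial size. It consists of a basic dual solution for each component, together with certificates for the inequalities in its support. Hence coNP $\subseteq$ AM, and the polynomial hierarchy collapses by [2]. $\square$

## 5. Concluding remarks

Assuming NP $\ne$ RP, we have determined the best approximation ratio for metric 2ECSBR up to an additive term $6/(K(K-3))$, for every $K\ge6$. As $K$ grows, doubling a spanning tree is asymptotically optimal. Unless the polynomial hierarchy collapses, the cyclomatic inequalities are likewise asymptotically as strong, in the worst case, as any certifiable class.

Several questions remain open. We do not know the exact value of $\rho_K$. The number 3 in the lower bound counts the shared edges of the cycle (4.1), and the bound says nothing for $K\le5$. The reduction is randomized, and hardness under P $\ne$ NP would follow from a deterministic version of Proposition 1. Finally, our metrics come from large graphs that are locally close to trees, so the lower bounds do not apply to points in the Euclidean plane.
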